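# A Short Proof of the Divided Difference Formulas for the Derivatives of Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the formulas that express the first $k$ derivatives of a matrix function $f(X)$ by divided differences, where $f$ is of class $C^k$ on an interval and $X$ is a Hermitian matrix with spectrum in that interval. The proof is an induction on $k$ in which $X$ stays fixed and $f$ is replaced by its difference quotients at the eigenvalues of $X$. Its only matrix ingredients are one algebraic identity and the continuity of $X\mapsto f(X)$. All orders and all eigenvalue multiplicities are treated together. On an open interval, the same induction shows that a Taylor expansion at $X$ exists exactly when $f$ has one of the same order at each eigenvalue, and that $X\mapsto f(X)$ is of class $C^k$ whenever $f$ is.

**Keywords:** matrix functions, divided differences, Daletskii–Krein formula.

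**AMS subject classification:** 15A16, 47A60.

## 1 Introduction

A real function $f$ acts on a Hermitian matrix $X$ by keeping the eigenvectors and replacing each eigenvalue $\lambda$ by $f(\lambda)$. The derivatives of the map $X\mapsto f(X)$ can be written in terms of the divided differences of $f$ at the eigenvalues. Such formulas go back to Daletskii and Krein [4], and a modern statement for $C^k$ functions of matrices is given by Hiai [6, Theorem 2.3.1].

Our starting point is the paper of Brinkhuis, Luo and Zhang [1], who study the barrier $-\langle W,\log X\rangle$ for semidefinite programming. Their main result [1, Theorem 3.6] gives the derivative of order $k=1,2,3$ of a $C^k$ function at a real diagonal matrix. They take the first order from [3], prove the second by entrywise estimates on the eigenvalues and eigenvectors of $X+H$, and omit the third as similar. In this paper we prove the theorem for every $k$ by a much shorter argument.

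The idea is to write $f(t)=f(a)+(t-a)f_a(t)$. If $X=\sum_i\lambda_iE_i$ is a spectral decomposition, this scalar factorization gives

$$f(X+H)=f(X)+\sum_{i}E_iH\,f_{\lambda_i}(X+H).$$

The right side contains ordinary matrix functions again. Each has one derivative fewer than $f$, and each is multiplied by $H$. Their expansions of order $k-1$ therefore give the expansion of order $k$ for $f$. After the preliminaries of Section 2, we carry this out in Subsection 3.1. The rest of the paper is not needed for that proof. It shows that the same induction works under pointwise hypotheses (Subsection 3.2) and yields continuous Fréchet differentiability (Section 4).

Earlier proofs for general $k$ mostly follow one of two routes, both described by Nikitopoulos [10, Section 1.1]. The first is polynomial approximation; see [4], [10, Section A.1], and the recent general framework [11]. One computes the derivatives and the divided differences of all monomials, bounds the resulting multilinear maps, approximates $f$ together with $k$ derivatives, and passes to the limit. The second route, which is the closest to ours, uses perturbation formulas [12, Theorem 5.3.2]. It starts from

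$$f(Y)-f(X)=\sum_{i,j}f^{[1]}(\lambda_i,\mu_j)\,E_i(Y-X)F_j,\qquad Y=\sum_j\mu_jF_j, \tag{1}$$

and obtains each derivative by differentiating the formula for the previous one. This requires multilinear sums over the spectra of several matrices, higher order versions of (1) for these sums, and their continuity in the matrix arguments. For the first derivative there is also a proof by contour integrals [2].

The identity we use is not new: it is (1) with the sum over $j$ carried out. Iterating it gives a Taylor formula with exact remainder, of a kind known in several settings; see [5, Proposition 4.3] and [7, Theorem 4.1]. Treating differentiability through the factorization of $f(t)-f(a)$ is Carathéodory's idea (see [8]), and the compactness argument in Lemma 2.1 is standard. Our contribution is to run the induction on the function, an arrangement that we have not seen elsewhere. No derivative formula is ever differentiated, so the higher order perturbation formulas disappear, and the Taylor expansion needs continuity only for a function of one matrix. We also need no approximation of $f$, no computation with monomials, and no perturbation bounds for eigenvalues or eigenvectors. None of the results cited above is used in the proofs.

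Throughout, $J$ is a real interval with more than one point, and derivatives at its endpoints are one-sided. We write $\mathcal H^n$ for the real vector space of Hermitian $n\times n$ matrices, $\mathcal S^n$ for the real symmetric ones, and $\mathcal H^n(J)$ for the Hermitian ones with spectrum in $J$. The spectral norm is $\|\cdot\|$, and $q^*$ is the conjugate transpose of $q$. A remainder written $o(\|H\|^k)$ is understood to vanish at $H=0$.

## 2 Matrix functions and divided differences

A *spectral decomposition* of $X\in\mathcal H^n(J)$ is a representation

$$X=\sum_{i=1}^n\lambda_iE_i,\qquad E_i=q_iq_i^*,$$

where $q_1,\dots,q_n$ is an orthonormal basis. The eigenvalues $\lambda_i$ need not be distinct. We have $\sum_iE_i=I$ and $E_iX=\lambda_iE_i$. For any $f:J\to\mathbb R$, put

$$f(X)=\sum_{i=1}^nf(\lambda_i)E_i .$$

This matrix acts as multiplication by $f(\lambda)$ on the $\lambda$-eigenspace of $X$, so it is the same for every spectral decomposition. Sums and products of functions correspond to sums and products of matrices.

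**Lemma 2.1** *If $Y_\nu\to X$ in $\mathcal H^n(J)$, then along a subsequence there are spectral decompositions of $Y_\nu$ whose eigenvalues and projections converge to those of some spectral decomposition of $X$. Consequently, if $f:J\to\mathbb R$ is continuous at each eigenvalue of $X$, then $Y\mapsto f(Y)$ is continuous at $X$.*

**Proof.** Choose orthonormal eigenbases $q_1^\nu,\dots,q_n^\nu$ of $Y_\nu$. By compactness they converge along a subsequence to an orthonormal basis. The eigenvalues $\mu_i^\nu=(q_i^\nu)^*Y_\nu q_i^\nu$ then converge as well, and the limit of $Y_\nu=\sum_i\mu_i^\nu q_i^\nu(q_i^\nu)^*$ is a spectral decomposition of $X$. Along this subsequence, $f(Y_\nu)=\sum_if(\mu_i^\nu)q_i^\nu(q_i^\nu)^*\to f(X)$. Every sequence tending to $X$ has such a subsequence, which proves continuity. **Q.E.D.**

We introduce the divided differences in the form that suits the induction.

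**Definition 2.2** If $f:J\to\mathbb R$ is differentiable at $a\in J$, its *difference quotient at $a$* is the function on $J$ given by

$$f_a(t)=\frac{f(t)-f(a)}{t-a}\quad(t\ne a),\qquad f_a(a)=f'(a).$$

The *divided differences* of $f$ are given, whenever the right side is defined, by

$$f^{[0]}=f,\qquad f^{[m+1]}(a,t_0,\dots,t_m)=(f_a)^{[m]}(t_0,\dots,t_m). \tag{2}$$

The following scalar facts are classical. The first drives the induction. The second confirms that (2) gives the usual divided differences, defined in [1] by the recursion (3) at distinct points and by continuity elsewhere.

**Lemma 2.3** *Let $f\in C^k(J)$ with $k\ge1$.*

1. *For each $a\in J$, we have $f_a\in C^{k-1}(J)$.*
2. *For $m\le k$, the function $f^{[m]}$ is defined and continuous on $J^{m+1}$. For $m<k$ and $a\neq t$,*

$$f^{[m+1]}(t_0,\dots,t_{m-1},a,t)=\frac{f^{[m]}(t_0,\dots,t_{m-1},t)-f^{[m]}(t_0,\dots,t_{m-1},a)}{t-a}. \tag{3}$$

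**Proof.** Part 1 follows by differentiating under the integral sign in

$$f_a(t)=\int_0^1f'\big(a+s(t-a)\big)\,ds. \tag{4}$$

By (2), the function $g=f^{[m]}(t_0,\dots,t_{m-1},\cdot)$ arises from $f$ by taking difference quotients at $t_0,\dots,t_{m-1}$ in turn. Hence $f^{[m+1]}(t_0,\dots,t_{m-1},a,t)=g_a(t)$, which is (3). Applying (4) to $g$ shows, by induction on $m$, that $f^{[m]}$ and its first $k-m$ derivatives in the last variable are jointly continuous in all variables. **Q.E.D.**

## 3 Calculating the derivatives of matrix functions

### 3.1 A Taylor expansion

As in [1], derivatives are read off from a Taylor expansion, with the factorials absorbed.

**Definition 3.1** Let $X\in\mathcal H^n(J)$. Suppose that, as $H\to0$ with $X+H\in\mathcal H^n(J)$,

$$f(X+H)=f(X)+\sum_{m=1}^kf^{(m)}(X)[H,\dots,H]+o(\|H\|^k),$$

where the $m$th term is a homogeneous polynomial map of degree $m$ on $\mathcal H^n$. These terms are called the *first $k$ derivatives* of $f$ at $X$.

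The terms are unique. Indeed, the admissible $H$ form a convex set that contains $0$ and has interior points. Expanding $f(X+sH)$ as $s\downarrow0$ determines each term on that set, and hence everywhere. The same is true with $\mathcal S^n$ in place of $\mathcal H^n$. We can now state the main theorem.

**Theorem 3.2** *Let $k\ge0$ and $f\in C^k(J)$, and let $X=\sum_i\lambda_iE_i$ be a spectral decomposition of $X\in\mathcal H^n(J)$. For $0\le m\le k$ and $H\in\mathcal H^n$, put*

$$T_m(f;H)=\sum_{i_0,\dots,i_m=1}^nf^{[m]}(\lambda_{i_0},\dots,\lambda_{i_m})\,E_{i_0}HE_{i_1}\cdots HE_{i_m},$$

*so that $T_0(f;H)=f(X)$. Then, as $H\to0$ with $X+H\in\mathcal H^n(J)$,*

$$f(X+H)=\sum_{m=0}^kT_m(f;H)+o(\|H\|^k). \tag{5}$$

*Thus $f^{(m)}(X)[H,\dots,H]=T_m(f;H)$ for $1\le m\le k$.*

For $X=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$ we may take $E_i$ to be the matrix unit $E_{i,i}$. With $H\in\mathcal S^n$, the cases $k=1,2,3$ are then the three parts of [1, Theorem 3.6].

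The proof rests on one identity.

**Lemma 3.3** *Let $X=\sum_i\lambda_iE_i$ and $Y$ belong to $\mathcal H^n(J)$, and let $f:J\to\mathbb R$ be differentiable at each $\lambda_i$. Then*

$$f(Y)=f(X)+\sum_{i=1}^nE_i\,(Y-X)\,f_{\lambda_i}(Y). \tag{6}$$

**Proof.** Since $f(t)=f(\lambda_i)+(t-\lambda_i)f_{\lambda_i}(t)$ on $J$, we have

$$f(Y)=f(\lambda_i)I+(Y-\lambda_iI)f_{\lambda_i}(Y).$$

Multiply on the left by $E_i$, use $\lambda_iE_i=E_iX$, and sum over $i$. **Q.E.D.**

**Proof of Theorem 3.2:** We use induction on $k$, for all $f$ simultaneously. The case $k=0$ is Lemma 2.1. Let $k\ge1$. Each $f_{\lambda_i}$ belongs to $C^{k-1}(J)$, so (6) and the induction hypothesis give

$$f(X+H)=f(X)+\sum_{i=1}^nE_iH\left(\sum_{m=0}^{k-1}T_m(f_{\lambda_i};H)+o(\|H\|^{k-1})\right).$$

By (2), we have $\sum_iE_iH\,T_m(f_{\lambda_i};H)=T_{m+1}(f;H)$. This proves (5). **Q.E.D.**

As an illustration, take $f(t)=1/t$ on $(0,\infty)$. Then $f_a(t)=-1/(at)$, and (6) becomes

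$$(X+H)^{-1}=X^{-1}-X^{-1}H(X+H)^{-1}.$$

In this case the proof is the familiar derivation of the Neumann series by repeated substitution.

### 3.2 A pointwise version

The induction used only that $f$ is continuous at the eigenvalues when $k=0$, and that passing to $f_{\lambda_i}$ lowers the order of the hypothesis by one. This lets us identify the weakest possible hypothesis. Say that $f$ has an *expansion of order $k$ at $a$* if $f(a+s)=p(s)+o(|s|^k)$ for some polynomial $p$. For $k=0$ this is continuity at $a$, and for $k=1$ it is differentiability at $a$. It holds whenever $f$ is $k\geq1$ times differentiable at $a$.

**Theorem 3.4** *Let $J$ be open, $f:J\to\mathbb R$, $k\ge0$ and $X\in\mathcal H^n(J)$. The following are equivalent.*

1. *The function $f$ has an expansion of order $k$ at each eigenvalue of $X$.*
2. *There is a polynomial map $P:\mathcal H^n\to\mathcal H^n$ with $f(X+H)=P(H)+o(\|H\|^k)$.*

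*In that case, (2) defines $f^{[m]}$ on tuples of eigenvalues of $X$ for $m\le k$, and (5) holds.*

**Proof.** Assume 1 with $k\ge1$, and let $a$ be an eigenvalue. Then $f'(a)$ exists, so $f_a$ is defined. We claim that $f_a$ has an expansion of order $k-1$ at every eigenvalue $b$. If $b=a$, divide the expansion of $f(a+s)-f(a)$ by $s$. If $b\neq a$, multiply the expansion of $f(b+s)-f(a)$ by that of $1/(b-a+s)$. By the claim, the recursion (2) can be applied $k$ times. The proof of Theorem 3.2 now applies, with the claim in place of $f_{\lambda_i}\in C^{k-1}(J)$ and with Lemma 2.1 again giving the case $k=0$. This proves (5), and hence 2.

Conversely, 2 implies 1 because $f(\lambda_i+s)=q_i^*f(X+sI)q_i$. **Q.E.D.**

For real symmetric matrices, the case $k=1$ is due to Chen, Qi and Tseng [3]. Lewis and Sendov [9] proved a related equivalence for quadratic expansions of scalar-valued spectral functions.

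## 4 Continuous differentiability of matrix functions

A Taylor expansion is a weaker property than continuous differentiability, which is the conclusion in [6, 10]. Identity (6) gives this stronger conclusion too. In this section $J$ is open, so that $\mathcal H^n(J)$ is open in $\mathcal H^n$, and $D^k$ denotes the usual $k$th Fréchet derivative.

**Theorem 4.1** *Let $J$ be open, $k\ge0$ and $f\in C^k(J)$. Then $X\mapsto f(X)$ is of class $C^k$ on $\mathcal H^n(J)$. For every spectral decomposition $X=\sum_i\lambda_iE_i$ and all $H_1,\dots,H_k\in\mathcal H^n$,*

$$D^kf(X)[H_1,\dots,H_k]=\sum_{\pi}\sum_{i_0,\dots,i_k=1}^nf^{[k]}(\lambda_{i_0},\dots,\lambda_{i_k})\,E_{i_0}H_{\pi(1)}E_{i_1}\cdots H_{\pi(k)}E_{i_k}, \tag{7}$$

*where $\pi$ runs over the permutations of $\{1,\dots,k\}$.*

We need the calculus fact that a factor $Y-X$ supplies one extra derivative at $Y=X$. A hat marks an omitted argument.

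**Lemma 4.2** *Let $k\ge1$, and let $G$ be a $C^{k-1}$ map from a neighborhood of $X$ in $\mathcal H^n$ to $\mathbb C^{n\times n}$. Then $R(Y)=(Y-X)G(Y)$ is $k$ times differentiable at $X$, and*

$$D^kR(X)[H_1,\dots,H_k]=\sum_{j=1}^kH_j\,D^{k-1}G(X)[H_1,\dots,\widehat{H_j},\dots,H_k].$$

**Proof.** By the product rule, $R$ is of class $C^{k-1}$ and

$$\begin{aligned}D^{k-1}R(Y)[H_1,\dots,H_{k-1}]={}&(Y-X)\,D^{k-1}G(Y)[H_1,\dots,H_{k-1}]\\&+\sum_{j=1}^{k-1}H_j\,D^{k-2}G(Y)[H_1,\dots,\widehat{H_j},\dots,H_{k-1}],\end{aligned}$$

where the sum is empty if $k=1$. In finite dimensions it suffices to differentiate this for fixed $H_1,\dots,H_{k-1}$. Since $D^{k-1}G$ is continuous, the first term equals

$$(Y-X)\,D^{k-1}G(X)[H_1,\dots,H_{k-1}]+o(\|Y-X\|).$$

It is therefore differentiable at $X$, and its derivative in the direction $H_k$ is the required term with $j=k$. The remaining terms are of class $C^1$ in $Y$, and their derivatives are the required terms with $j<k$. **Q.E.D.**

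**Proof of Theorem 4.1:** The case $k=0$ is Lemma 2.1. Let $k\ge1$, and fix $X$ and any spectral decomposition of it. By induction, each map $Y\mapsto f_{\lambda_i}(Y)$ is of class $C^{k-1}$. By (6) and Lemma 4.2, the map $Y\mapsto f(Y)$ is $k$ times differentiable at $X$, with

$$D^kf(X)[H_1,\dots,H_k]=\sum_{j=1}^k\sum_{i=1}^nE_iH_j\,D^{k-1}f_{\lambda_i}(X)[H_1,\dots,\widehat{H_j},\dots,H_k].$$

Insert formula (7) of order $k-1$ for $f_{\lambda_i}$ and use (2). This gives (7) of order $k$, with $i_0=i$ and $\pi(1)=j$.

Finally, let $Y_\nu\to X$. By Lemma 2.1, along a subsequence spectral decompositions of $Y_\nu$ converge to one of $X$. Formula (7) holds for all these decompositions and $f^{[k]}$ is continuous, so $D^kf(Y_\nu)\to D^kf(X)$ along the subsequence. As the sequence was arbitrary, $D^kf$ is continuous. **Q.E.D.**
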